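\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,natbib}

\newtheorem{lemma}{Lemma}
\newtheorem*{theoremp}{Theorem}
\newcommand{\df}[1]{\textit{#1}}
\newcommand{\R}{\mathbf{R}}

\title{Three goods make separability hard to test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note gives a short proof of Echenique's theorem: it is NP-complete
to decide whether observed purchases are the unique optimal choices of
some monotone, weakly separable utility function, which need not be
concave or continuous. The proof uses three goods in place of nine.
Unless $\mathrm{P}=\mathrm{NP}$, three is the least possible number.
\end{abstract}

\maketitle

\section{Introduction}

Separability is what allows an economist to study the demand for one
group of goods while setting the others aside. It would be useful to
have an efficient test of this assumption, but such a test exists only
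if $\mathrm{P}=\mathrm{NP}$. The purpose of this note is to give a
simple proof of that fact.

Several tests are known. \citet{varian1983} characterizes concave
separable rationalizations by a system of nonlinear inequalities, and
\citet{quah2012} gives a finite test that does not assume concavity.
\citet{cherchye2011} show that the concave problem is NP-complete when
the number of goods may grow with the data; see also
\citet{cherchye2015}. The closest work is \citet{echenique2014}, whose
theorem is the one proved here. He drops concavity and fixes the number
of goods at nine, and he suggests that fewer goods should suffice.

Echenique reduces from three-satisfiability. Each clause becomes six
observations and three auxiliary bundles, which are analyzed through
tables of 54 expenditures and a sequence of acyclicity and extension
lemmas. The reduction below starts instead from the betweenness problem,
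which, like the testing problem, asks for a ranking. Its building block
has three observations, and all the budget comparisons are read off one
$3\times 3$ matrix. One elementary lemma writes down the utility
functions explicitly, and also gives membership in NP, which is not
spelled out in \citet{echenique2014}. The construction needs only three
goods: two in the separable group and one outside it.

Three ideas are taken from Echenique's construction. The first is to put
sub-bundles on, or just above, a strictly convex curve, and to use
supporting prices. The second is to let a violated constraint close a
cycle of preferences. The third is to keep the blocks apart by giving
them increasing amounts of one good. Lemma~\ref{lem:test} is a variant
of Quah's finite test, and it is proved here from scratch.

\section{Testing separability}

The definitions are those of \citet{echenique2014}. A bundle is a vector
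$x=(z,o)\in\R^n_+\times\R^m_+$, where $z$ lists the $n\geq 1$ goods in
the separable group and $o$ lists the other $m$ goods. A \df{data set}
consists of observations $(x_k,p_k)$, $k=1,\ldots,K$, each recording
that the bundle $x_k=(z_k,o_k)$ was bought at prices
$p_k\in\R^{n+m}_{++}$. As input to an algorithm, a data set has rational
entries. A bundle $x$ is \df{affordable at $k$} if
$p_k\cdot x\leq p_k\cdot x_k$. The bundles rejected at $k$ form the set
\[
B_k=\{x\in\R^{n+m}_+ : p_k\cdot x\leq p_k\cdot x_k,\ x\neq x_k\}.
\]

The data set is \df{rationalizable by separable preferences}, or simply
\df{rationalizable}, if there are monotone increasing functions
$u:\R^n_+\to\R$ and $v:\R^{1+m}\to\R$ such that $U(z,o)=v(u(z),o)$
satisfies
\[
U(x)<U(x_k)\qquad\text{for all $k$ and all $x\in B_k$.}
\]
Monotonicity may be read in the weak or in the strict sense. The proof
of Lemma~\ref{lem:test} shows that the same data sets are rationalizable
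either way.

\begin{theoremp}
It is NP-complete to decide whether a data set is rationalizable by
separable preferences. This remains true for any fixed $n\geq 2$ and
$m\geq 1$.
\end{theoremp}

\section{Proof}

\subsection{Notation and definitions}

Inequalities between vectors are coordinatewise, and
$[N]=\{1,\ldots,N\}$.

An instance of \df{betweenness} consists of the elements of $[N]$ and a
list of \df{constraints}, each an ordered triple of distinct elements. A
\df{solution} is a one-to-one function $f:[N]\to\R$ such that, for every
constraint $(s_1,s_2,s_3)$, the number $f(s_2)$ lies between $f(s_1)$
and $f(s_3)$. Deciding whether a solution exists is NP-complete
(\citealp{opatrny1979}; problem MS1 in \citealp{garey1979}). This is the
only result we use without proof.

\subsection{A finite test}

\begin{lemma}\label{lem:test}
A data set is rationalizable if and only if there are numbers $a_k,b_k$,
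$k\in[K]$, such that for all $j,k,l\in[K]$,
\begin{equation}\label{eq:test}
a_j\geq a_l\ \text{ and }\ (z_j,o_l)\in B_k
\quad\Longrightarrow\quad b_l<b_k .
\end{equation}
The numbers can be taken in $[K]$.
\end{lemma}

\begin{proof}
Given a rationalization, let $a_k=u(z_k)$ and $b_k=U(x_k)$. The premise
of \eqref{eq:test} gives $b_l=v(a_l,o_l)\leq v(a_j,o_l)=U(z_j,o_l)<b_k$.

Conversely, suppose that \eqref{eq:test} holds. Only the order of the
$a$'s and the order of the $b$'s matter, so we may take them in $[K]$.
For a vector $y$ of any length, let
$\varphi(y)=1/(1+e^{-\sum_i y_i})$. This function is strictly
increasing, with values in $(0,1)$. With the convention
$\max\emptyset=0$, define the strictly increasing functions
\begin{align*}
u(z)&=\max\{a_j : z_j\leq z\}+\varphi(z),\\
v(w,o)&=\max\{b_l : a_l\leq w,\ o_l\leq o\}+\varphi(w,o).
\end{align*}
Since $u(z_k)>a_k$, we have $U(x_k)>b_k$.

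Now let $(z,o)\in B_k$, and consider any $l$ with $a_l\leq u(z)$ and
$o_l\leq o$. The $a$'s are positive integers and $\varphi<1$, so there
is $j$ with $z_j\leq z$ and $a_j\geq a_l$. Then $(z_j,o_l)\leq(z,o)$, so
$(z_j,o_l)$ either equals $(z,o)$ or is strictly cheaper. In both cases
it lies in $B_k$, and \eqref{eq:test} gives $b_l\leq b_k-1$. As this
holds for every such $l$, we get $U(z,o)<b_k<U(x_k)$.
\end{proof}

The $K^3$ conditions \eqref{eq:test} can be checked in polynomial time,
so the problem is in NP. They are unaffected if we add goods that always
have quantity zero and price one. It therefore remains to prove
NP-hardness for $n=2$ and $m=1$.

\subsection{Construction}

Fix an instance of betweenness on $[N]$, and let $M=2N^2$. For
$t\in[N]$ and $0\leq h<2M$, define a sub-bundle and a price vector by
\[
z(t,h)=(2Mt^2+h,\ N-t),\qquad q(t)=(1,\ 4Mt).
\]
Every observation will have the form
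\[
x_k=(z(t_k,h_k),\,o_k),\qquad p_k=(q(t_k),\,r_k).
\]
Since $q(t)\cdot\bigl(z(s,h)-z(t,h')\bigr)=2M(s-t)^2+h-h'$, the bundle
$(z(s,h),o_l)$ is affordable at $k$ if and only if
\begin{equation}\label{eq:afford}
2M(s-t_k)^2+h\leq S_{kl},\qquad\text{where } S_{kl}=h_k+r_k(o_k-o_l).
\end{equation}

The subutility $u$ will rank the elements of $[N]$ through their
sub-bundles. Step~1 builds three observations that exclude one pattern
of comparisons. Step~2 uses such blocks to exclude every ranking that is
not a solution.

\subsubsection{Step 1: The block for one triple}

Let $(t_1,t_2,t_3)\in[N]^3$ and $d\geq 0$. The \df{block} for this
triple at \df{level} $d$ consists of the three observations on the left.
The resulting matrix $S=(S_{kl})$ is on the right.
\[
\begin{array}{c|ccc}
k & h_k & o_k & r_k\\ \hline
1 & 2M-1 & d & 2\\
2 & 1 & d+M-1 & 1\\
3 & 0 & d+M & M
\end{array}
\qquad\quad
S=\begin{pmatrix}
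2M-1 & 1 & -1\\
M & 1 & 0\\
M^2 & M & 0
\end{pmatrix}.
\]

Apply \eqref{eq:afford} with $S_{12}=1$, $S_{23}=0$ and
$S_{31}=2MN^2$, noting for the last that $(t_1-t_3)^2+1\leq N^2$. As
$o_1,o_2,o_3$ are distinct, we obtain
\[
(z(t_1,1),o_2)\in B_1,\qquad (z(t_2,0),o_3)\in B_2,\qquad x_1\in B_3 .
\]
Given a rationalization of any data set containing the block, write
$f(t)=u(z(t,1))$ and $g(t)=u(z(t,0))$. Then
\begin{equation}\label{eq:block}
f(t_1)\geq f(t_2)\quad\Longrightarrow\quad g(t_2)<g(t_3).
\end{equation}
Indeed, $f(t_1)\geq f(t_2)$ and $g(t_2)\geq g(t_3)$ would give the cycle
\begin{align*}
U(x_1)&>U(z(t_1,1),o_2)\geq U(x_2)\\
&>U(z(t_2,0),o_3)\geq U(x_3)>U(x_1).
\end{align*}

\subsubsection{Step 2: The data set for all the constraints}

Let $T$ be the set of the following triples:
\begin{itemize}
\item for each constraint $(s_1,s_2,s_3)$, the four orderings of its
elements that do not have $s_2$ in the middle;
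\item all triples $(s,t,s)$ with $s,t\in[N]$ and $s\neq t$.
\end{itemize}
Adjacent entries of a triple in $T$ are distinct. A one-to-one function
$f$ is a solution if and only if
\begin{equation}\label{eq:solution}
\text{no $(t_1,t_2,t_3)\in T$ has } f(t_1)>f(t_2)>f(t_3).
\end{equation}

Number the triples in $T$ by $c=1,\ldots,|T|$. The data set $D$ contains,
for each $c$, the block for the $c$th triple at level $d=2Mc$. It has
nonnegative integer quantities and positive integer prices, and it is
computed in polynomial time. The next two lemmas complete the proof of
the theorem.

\begin{lemma}\label{lem:sound}
If $D$ is rationalizable, then the instance has a solution.
\end{lemma}

\begin{proof}
Define $f$ and $g$ as in Step~1. For $s\neq t$, applying
\eqref{eq:block} to $(s,t,s)$ shows that $f(s)\geq f(t)$ implies
$g(s)>g(t)$. In particular $f$ is one-to-one, because a tie would give
both $g(s)>g(t)$ and $g(t)>g(s)$. If a triple in $T$ had
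$f(t_1)>f(t_2)>f(t_3)$, it would have $g(t_2)>g(t_3)$, contrary to
\eqref{eq:block}. So $f$ satisfies \eqref{eq:solution}.
\end{proof}

\begin{lemma}\label{lem:complete}
If the instance has a solution, then $D$ is rationalizable.
\end{lemma}

\begin{proof}
Take a solution $f$ with integer values. For each observation $k$, let
\[
a_k=2Mf(t_k)+h_k .
\]
Choose the numbers $b_k$ so that those of each block exceed those of all
earlier blocks, and so that within each block
\[
b_3>b_1,\qquad\text{and}\qquad
b_k>b_l\ \text{ if $|k-l|=1$ and $f(t_k)>f(t_l)$.}
\]
This prescribes one strict inequality for each of the three pairs in the
block. They form a cycle only if $f(t_1)>f(t_2)>f(t_3)$, which
\eqref{eq:solution} excludes. So the choice is possible.

We check \eqref{eq:test}. Suppose that $a_j\geq a_l$ and
$(z_j,o_l)\in B_k$. By \eqref{eq:afford},
\begin{equation}\label{eq:check}
0\leq 2M(t_j-t_k)^2+h_j\leq S_{kl}.
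\end{equation}
Observation $l$ cannot be in a later block than $k$. Indeed, the last
column of $S$ is nonpositive and $S_{kl}$ is strictly decreasing in
$o_l$, so we would have $S_{kl}<0$. If $l$ is in an earlier block than
$k$, then $b_l<b_k$, as required.

So let $k$ and $l$ be in the same block, whose observations we label
$1,2,3$; observation $j$ may be in any block. If $(k,l)=(3,1)$, then
$b_l<b_k$ by construction. Every other entry of $S$ is less than $2M$,
so in the remaining cases \eqref{eq:check} forces $t_j=t_k$.
\begin{itemize}
\item The case $(k,l)=(1,3)$ cannot occur, since $S_{13}<0$.
\item The case $k=l$ cannot occur. Here \eqref{eq:check} gives
$h_j\leq h_k$, while $a_j\geq a_k$ gives $h_j\geq h_k$. So
$(z_j,o_l)=x_k$, which is not in $B_k$.
\item If $|k-l|=1$, then $t_j=t_k\neq t_l$. Since $a_j\geq a_l$ and
$0\leq h_j,h_l<2M$, we get $f(t_k)>f(t_l)$. Hence $b_l<b_k$.
\end{itemize}
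By Lemma~\ref{lem:test}, $D$ is rationalizable.
\end{proof}

\subsection{Remarks on the proof}

1) The numbers $h_k$ are what make a single outside good enough. To close
a cycle, some observation must be able to afford more of that good than
it bought. The surplus $h_k$ of the first good pays for this without a
change in $t_k$. As a result, the two comparisons in \eqref{eq:block}
take place at different values of $h$. The triples $(s,t,s)$ are
included to make the rankings at these two values agree.

2) Every number in $D$ is an integer bounded by a polynomial in $N$. The
problem is therefore NP-complete in the strong sense.

3) In the cases left out of the theorem, $n=1$ or $m=0$, the problem can
be solved in polynomial time. Taking $j=l$ in \eqref{eq:test} shows that
a rationalizable data set admits numbers $b_k$ with $b_l<b_k$ whenever
$x_l\in B_k$. Conversely, such numbers satisfy \eqref{eq:test} with
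$a_k=z_k$ if $n=1$, and with $a_k=b_k$ if $m=0$. They exist exactly when
the relation $x_l\in B_k$ has no cycle, which is the strong axiom of
revealed preference. So three is the least number of goods for which the
problem is NP-hard, unless $\mathrm{P}=\mathrm{NP}$.
\citet{boodaghians2015} find the same threshold for a different problem,
that of deleting the fewest observations to make the data consistent
with utility maximization.

\begin{thebibliography}{9}

\bibitem[Boodaghians and Vetta(2015)]{boodaghians2015}
\textsc{Boodaghians, S., and A. Vetta} (2015): ``Testing consumer
rationality using perfect graphs and oriented discs,'' arXiv:1507.07581.

\bibitem[Cherchye et~al.(2011)]{cherchye2011}
\textsc{Cherchye, L., T. Demuynck, and B. De Rock} (2011): ``Revealed
preference tests for weak separability: an integer programming
approach,'' Discussion Paper 11.25, Center for Economic Studies, KU
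Leuven.

\bibitem[Cherchye et~al.(2015)]{cherchye2015}
\textsc{Cherchye, L., T. Demuynck, B. De Rock, and P. Hjertstrand}
(2015): ``Revealed preference tests for weak separability: an integer
programming approach,'' \emph{Journal of Econometrics}, 186(1),
129--141.

\bibitem[Echenique(2014)]{echenique2014}
\textsc{Echenique, F.} (2014): ``Testing for separability is hard,''
arXiv:1401.4499.

\bibitem[Garey and Johnson(1979)]{garey1979}
\textsc{Garey, M. R., and D. S. Johnson} (1979): \emph{Computers and
Intractability: A Guide to the Theory of NP-Completeness}. W. H.
Freeman.

\bibitem[Opatrny(1979)]{opatrny1979}
\textsc{Opatrny, J.} (1979): ``Total ordering problem,'' \emph{SIAM
Journal on Computing}, 8(1), 111--114.

\bibitem[Quah(2012)]{quah2012}
\textsc{Quah, J. K.-H.} (2012): ``A revealed preference test for weakly
separable preferences,'' Discussion Paper 601, Department of Economics,
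University of Oxford.

\bibitem[Varian(1983)]{varian1983}
\textsc{Varian, H. R.} (1983): ``Non-parametric tests of consumer
behaviour,'' \emph{Review of Economic Studies}, 50(1), 99--110.

\end{thebibliography}

\end{document}
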